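# The Price of Full Accuracy: Rate Loss in the AWGN CEO Problem Near the MMSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the AWGN CEO problem, $M$ agents separately encode copies of a source corrupted by independent Gaussian noises of equal variance. We ask what it costs to approach the minimum mean-square error (MMSE) of the uncompressed observations. For every non-constant source of finite variance and every fixed $M$, we determine the rate region and the rate loss up to a term that vanishes as the distortion tends to the MMSE. The constants are averages of the conditional variance. In this limit, and for $M\ge2$, the Gaussian source is the only one for which additive Gaussian test channels are optimal, and the only one for which feedback does not lower the sum rate. For finite-alphabet sources and large $M$, coming within a fixed factor of the MMSE incurs a rate loss of $\frac M2\log M+O(M)$, which feedback reduces to $O(M)$.

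## I. Introduction and Motivation

In the CEO problem [1], a decoder estimates a source from separately compressed noisy observations. The *rate loss* is the excess of the required sum rate over the rate of a single encoder that sees all the observations. For a Gaussian source in Gaussian noise under squared error, the problem is solved [2], [3].

For other sources in Gaussian noise, Eswaran and Gastpar [4] bound the rate region in terms of powers and entropy powers; see also the survey [5]. Atalik, Köse and Gastpar [6], [7] bound the rate loss using the differential entropy of the conditional mean. In [6], they examine their bound as the distortion approaches the error of the best *linear* estimator. A non-Gaussian source has a strictly smaller MMSE, however, so this is not the end of its rate-distortion curve. We ask what the rate loss is at the true end.

The closest earlier work comes from high-resolution theory. Zamir and Berger [8] treat the case where every observation is to be reproduced. Linder, Zamir and Zeger [9] treat one encoder whose distortion measure depends on side information, and find a Jensen gap of the kind that appears below. Scalar quantizers for decentralized estimation are designed in [10]. Misra, Goyal and Varshney [11] optimize companding scalar quantizers for computing a function, and show that communication between encoders can help. The weight in our test channels is, up to scale, the square of their sensitivity profile.

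Our main task is a converse against all block codes. This is not automatic, because in distributed function computation lattice codes can outperform quantization followed by binning [12].

### A. Contribution and Outline

Section II collects known tools. Section III contains the new results, which hold for any non-constant source of finite variance unless stated otherwise.

- Section III-A gives a lower bound on the rate loss at every distortion. It allows feedback and is exact for Gaussian sources.
- Section III-B determines the rate region for fixed $M$, up to a gap that vanishes at the MMSE.
- Section III-C determines the rate loss in the same limit, with and without feedback. It also proves the $\frac M2\log M$ law for finite alphabets.
- Section III-D compares the results with earlier bounds and treats a binary example.

### B. Notation

Logarithms are natural. The source is i.i.d. with $0<\sigma_X^2<\infty$ and need not have a density. Agent $i$ observes $Y_i=X+W_i$, where the $W_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $X$. We write $\mathbf Y=(Y_1,\dots,Y_M)$ and $Y_A=(Y_i)_{i\in A}$. The sufficient statistic is
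$$S=\frac1M\sum_iY_i=X+W,\qquad W\sim\mathcal N(0,\tau),\qquad \tau=\frac{\sigma^2}{M}.$$
Put
$$g(s)=\mathsf E[X|S=s],\quad v(s)=\mathsf{Var}(X|S=s),\quad V=g(S),\quad D_0=\mathsf E\,v(S).$$
Thus $D_0$ is the MMSE. Any estimate $\hat X$ formed from the observations satisfies
$$\mathsf E(X-\hat X)^2=D_0+\mathsf E(V-\hat X)^2. \tag{1}$$

For $D>D_0$, let $\mathcal R(D)$ be the closure of the set of rate vectors of block codes with mean-square error at most $D$. Its least sum rate is $R^{\rm CEO}(D)$. Cooperating agents need the remote rate-distortion function $R^{\rm R}(D)=R_V(D-D_0)$, where $R_V$ is the ordinary rate-distortion function of $V$ [4, Eq. (43)].

In a code *with feedback*, the agents send messages on a fixed schedule with any number of rounds, and each message may depend on all earlier ones. The least total rate is $R^{\rm F}(D)$. The two rate losses are
$$L=R^{\rm CEO}-R^{\rm R},\qquad L^{\rm F}=R^{\rm F}-R^{\rm R}.$$

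We write $N(\cdot)$ for entropy power, $J(\cdot)$ for Fisher information, and $\phi_t$ for the $\mathcal N(0,t)$ density. The positive constants $c,C$ may change from line to line. We repeatedly use the lower semicontinuity of mutual information under weak convergence.

### C. Three Averages of the Conditional Variance

Tweedie's formula and the Hatsell–Nolte identity (see [7]) state that
$$g(s)=s+\tau(\log p_S)'(s),\qquad g'(s)=v(s)/\tau>0. \tag{2}$$
Our results involve three averages of $v(S)^2$:
$$\Gamma_{\rm F}=e^{\mathsf E\log v(S)^2},\qquad \Gamma=e^{\mathsf E\log \mathsf E[v(S)^2|Y_1]},\qquad \Gamma_{\rm G}=\mathsf E\,v(S)^2 .$$
By [6, Thm. 1], $\Gamma_{\rm F}=\tau^2N(V)/N(S)$. All three are positive and finite by the following lemma, which is proved in the Appendix.

**Lemma 1.** *There are $c,x_0>0$, depending only on the law of $X$, such that*
$$v(s)\ge c\,e^{-(|s|+x_0)^2/\tau}. \tag{3}$$
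*There is a constant $C$, depending also on $\tau$, such that $|g(s)|\le C(1+|s|)$, $|\log v(s)|\le C(1+s^2)$, and*
$$\mathsf E\sup_{|z|\le\ell}v(S+z)^2\le Ce^{C\ell^2}\quad\text{for all }\ell\ge0. \tag{4}$$

**Proposition 2.** *Let $M\ge2$. If $X$ is Gaussian, all three averages equal $D_0^2$. Otherwise $\Gamma_{\rm F}<\Gamma<\Gamma_{\rm G}$.*

*Proof.* For Gaussian $X$, $v$ is constant. In general, Jensen's inequality gives $\Gamma_{\rm F}\le\Gamma\le\Gamma_{\rm G}$. Note that $Y_1-S\sim\mathcal N(0,\sigma^2-\tau)$ is independent of $S$.

If $\Gamma_{\rm F}=\Gamma$, then $v(S)$ is almost surely a function of $Y_1$. Since $(S,Y_1)$ has a positive density, $v$ is constant. If $\Gamma=\Gamma_{\rm G}$, then $\big((v^2-\Gamma_{\rm G})p_S\big)*\phi_{\sigma^2-\tau}=0$, and taking Fourier transforms again shows that $v$ is constant. In either case $\log p_S$ is quadratic by (2). Hence $S$, and therefore $X$, is Gaussian. ∎

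## II. Known Results on the $M$-Agent AWGN CEO Problem

### A. Gaussian Input

For a Gaussian source and $D_0<D\le\sigma_X^2$, the rate loss [6, Prop. 2] can be rewritten as
$$L(D)=\frac{M-1}2\log\frac{D\,D_0}{\tau(D-D_0)}. \tag{5}$$
Interaction between the agents does not reduce the Gaussian sum rate [13].

### B. Inner Bound

We use the Berger–Tung bound [14], [15] in the following form. The Appendix reduces it to the finite-alphabet theorem.

**Lemma 3.** *Let $(X,\mathbf Y)$ have any joint law with $\mathsf EX^2<\infty$. Draw real variables $U_i$ independently from kernels $P_{U_i|Y_i}$, with $I(\mathbf Y;\mathbf U)<\infty$ and $\mathsf{mmse}(X|\mathbf U)<D$. Then $\mathcal R(D)$ contains every vector satisfying $\sum_{i\in A}R_i\ge I(\mathbf Y;U_A|U_{A^c})$ for all $A$. One such vector has sum $I(\mathbf Y;\mathbf U)$.*

In our model, conditional independence gives
$$I(\mathbf Y;U_A|U_{A^c})=I(X;\mathbf U)-I(X;U_{A^c})+\sum_{i\in A}I(Y_i;U_i|X). \tag{6}$$

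The *additive Gaussian test channels* are $U_i=Y_i+\sqrt{d_i}Z_i$. Here and below, the $Z_i$ are standard normal and independent of everything else. Let $\mu(\gamma)$ be the MMSE of $X$ in Gaussian noise of variance $1/\gamma$, and put $e^{-2r_i}=d_i/(\sigma^2+d_i)$. These channels have sum rate and distortion
$$I(X;\mathbf U)+\sum_ir_i\qquad\text{and}\qquad\mu\Big(\frac1\tau-\frac1{\sigma^2}\sum_ie^{-2r_i}\Big). \tag{7}$$
Let $R^{\rm G}(D)$ be the infimum of this sum rate subject to distortion at most $D$. By [16], $-\mu'(\gamma)$ is the mean of the squared conditional variance at $\gamma$. In particular, $\mu'(1/\tau)=-\Gamma_{\rm G}$.

### C. Outer Bound

The following reduction is that of Oohama [2] and of Wagner and Anantharam [17].

**Lemma 4.** *Given a code without feedback with rates $R_i$ and distortion at most $D$, there is a joint law*
$$P_QP_X\prod_iP_{Y_i|X}P_{U_i|Y_i,Q} \tag{8}$$
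*with finite-valued $U_i$, and a function $\hat X$ of $(\mathbf U,Q)$ with $\mathsf E(X-\hat X)^2\le D$, such that for all nonempty $A$,*
$$\sum_{i\in A}R_i\ge I(X;\hat X)-I(X;Y_{A^c})+\sum_{i\in A}r_i,\qquad r_i=I(Y_i;U_i|X,Q). \tag{9}$$

*Proof.* Let $U_i$ be the messages and $t^*$ a uniform time index. Let $(X,\mathbf Y,\hat X)$ be the symbols at time $t^*$, and set $Q=(t^*,(X_t)_{t\ne t^*})$. This gives (8). Moreover,
$$n\sum_{i\in A}R_i\ge H(U_A|U_{A^c})=I(X^n;\mathbf U)-I(X^n;U_{A^c})+\sum_{i\in A}I(Y_i^n;U_i|X^n).$$
By memorylessness, $I(X^n;\mathbf U)\ge nI(X;\hat X)$, $I(X^n;U_{A^c})\le nI(X;Y_{A^c})$, and $I(Y_i^n;U_i|X^n)\ge nr_i$. ∎

## III. Main Results

### A. A Lower Bound on the Rate Loss at Every Distortion

**Theorem 5.** *For all $M$ and all $D>D_0$,*
$$L(D)\ge L^{\rm F}(D)\ge\frac{M-1}2\log\frac{\Gamma_{\rm F}\,D}{\tau D_0(D-D_0)}. \tag{10}$$

*Proof.* Let $U$ be the transcript of a feedback code with total rate $R$ and distortion at most $D=D_0+\delta$. The observations that produce a given transcript form a product set. Hence $Y_1^n,\dots,Y_M^n$ are independent given $(X^n,U)$.

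As in [2], we apply the entropy power inequality conditionally. In the form $h(M^{-1/2}\sum_iY_i^n)\ge M^{-1}\sum_ih(Y_i^n)$, it gives
$$I(\mathbf Y^n;U|X^n)\ge M\,I(S^n;U|X^n).$$
Since $g$ is injective,
$$\begin{aligned}nR&\ge I(X^n;U)+I(\mathbf Y^n;U|X^n)\\&\ge I(X^n,V^n;U)+(M-1)I(V^n;U|X^n).\end{aligned}$$
By (1), the first term on the last line is at least $nR_V(\delta)=nR^{\rm R}(D)$.

For the second term, a change of variables using (2) gives $h(V|X)=\frac12\log(2\pi e\,\Gamma_{\rm F}/\tau)$. Given $(X^n,U)$, estimate $V_t$ by $\hat X_t+\beta(X_t-\hat X_t)$ with $\beta=\delta/D$. The error is
$$(1-\beta)(V_t-\hat X_t)-\beta(X_t-V_t).$$
Its two terms are orthogonal, so its mean square, averaged over $t$, is at most $(1-\beta)^2\delta+\beta^2D_0=\delta D_0/D$. Therefore $h(V^n|X^n,U)\le\frac n2\log(2\pi e\,\delta D_0/D)$, and (10) follows. ∎

For a Gaussian source, (10) coincides with (5).

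### B. The Rate Region Near the MMSE

Let $\mathcal R^*(\delta)$ be the set of rate vectors for which there exist $r_1,\dots,r_M$ with
$$\frac{\Gamma}{\sigma^2}\sum_{i=1}^Me^{-2r_i}\le\delta,\qquad \sum_{i\in A}R_i\ge I(X;Y_A|Y_{A^c})+\sum_{i\in A}r_i\quad\text{for all }A. \tag{11}$$
Write $\mathbf 1=(1,\dots,1)$.

**Theorem 6.** *Fix the source, $\sigma^2$ and $M\ge1$. For every $\epsilon>0$ and all sufficiently small $\delta>0$,*
$$\mathcal R^*(\delta)+\epsilon\mathbf 1\ \subseteq\ \mathcal R(D_0+\delta)\ \subseteq\ \mathcal R^*(\delta)-\epsilon\mathbf 1 .$$

The converse rests on the next lemma. Conditioning on $X$ makes the observations independent, but it might appear to let an agent adapt its resolution to $X$, which would give a weaker constant. Step 2 of the proof excludes this.

**Lemma 7.** *Along any sequence of laws (8) and estimates $\hat X(\mathbf U,Q)$ with $\mathsf E(V-\hat X)^2\le\delta\to0$,*
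$$I(X;\hat X)\ge I(X;S)-o(1),\qquad \frac\Gamma{\sigma^2}\sum_ie^{-2r_i}\le(1+o(1))\,\delta .$$

*Proof.* The pair $(X,\hat X)$ converges in law to $(X,V)$, and $I(X;V)=I(X;S)$. This proves the first claim.

For the second, put $T=(X,Q,\mathbf U)$. The $Y_i$ are independent given $T$. Fix $\eta\in(0,1]$, and let $K_i=\lfloor Y_i/\eta\rfloor$ and $\mathbf K=(K_1,\dots,K_M)$.

*Step 1: $T$ nearly determines the cells.* Let $\mathbf Y'$ be a conditionally independent copy of $\mathbf Y$ given $T$, and define $S'$ and $K_i'$ from it. Then
$$\mathsf E(g(S)-g(S'))^2=2\,\mathsf E\,\mathsf{Var}(V|T)\le2\delta .$$
The variables $S$ and $S'$ have the same fixed law, and $g$ is continuous and strictly increasing. Hence $S-S'\to0$ in probability, and in mean square by uniform integrability. Conditional independence gives
$$\sum_i\mathsf E(Y_i-Y_i')^2=M^2\,\mathsf E(S-S')^2\to0 .$$
As $Y_i$ has a fixed density, $\mathsf P(K_i\ne K_i')\to0$. Since $H(K_i)<\infty$, lower semicontinuity gives $I(K_i;K_i')\to H(K_i)$. Thus
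$$H(K_i|T)\le H(K_i|K_i')\to0. \tag{12}$$

*Step 2: removing the dependence on $X$ within a cell.* Define a law $\tilde P$ as follows. The triple $(X,\mathbf K,Q)$ keeps its true law. Each $Y_i$ is then drawn independently from $P_{Y_i|K_i}$, in place of $P_{Y_i|K_i,X}$. Finally, $U_i$ is drawn from $P_{U_i|Y_i,Q}$.

On cell $k$, the density ratio $p(y|k,x)/p(y|k)$ is continuous and equals $1$ somewhere. By Tweedie's formula, its logarithm has derivative $(x-\mathsf E[X|Y_1=y])/\sigma^2$. Lemma 1, applied with noise variance $\sigma^2$, therefore gives
$$\frac{dP}{d\tilde P}\ge\theta:=\exp\Big(-C\eta\sum_i(1+|X|+|\eta K_i|)\Big),$$
where $C$ depends neither on $\eta$ nor on the code.

Let $m(\mathbf K)$ be the infimum of $v$ over the interval of values of $S$ compatible with $\mathbf K$. On this interval $g'\ge m(\mathbf K)/\tau$. Under $\tilde P$, the $Y_i$ are independent given $(T,\mathbf K)$, and both $\theta$ and $\hat X$ are functions of $(T,\mathbf K)$. Using $M\tau=\sigma^2$, we obtain
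$$\delta\ge\tilde{\mathsf E}\big[\theta\,\widetilde{\mathsf{Var}}(g(S)|T,\mathbf K)\big]\ge\frac1{\sigma^4}\sum_i\tilde{\mathsf E}\big[\theta\,m(\mathbf K)^2\,\widetilde{\mathsf{Var}}(Y_i|T,\mathbf K)\big].$$

Under $\tilde P$, the law of $(Q,Y_i,U_i)$ given $(X,\mathbf K)$ equals its true law given $K_i$ alone. The last variance is therefore $\mathsf{Var}(Y_i|U_i,Q,K_i)$, and its $\tilde P$-mean given $(X,\mathbf K)$ is
$$d_i(K_i):=\mathsf E\big[\mathsf{Var}(Y_i|U_i,Q,K_i)\,\big|\,K_i\big].$$
Set $\xi_\eta=\theta\,m(\mathbf K)^2$ and $w_\eta(k)=\mathsf E[\xi_\eta|K_1=k]$. Neither depends on the code. By symmetry of the observations,
$$\sigma^4\delta\ge\sum_i\mathsf E\big[w_\eta(K_i)\,d_i(K_i)\big]. \tag{13}$$

*Step 3: from variances to rates.* The maximum entropy bound in each cell gives
$$\tfrac12\log(2\pi e\sigma^2)-r_i=h(Y_i|T)\le H(K_i|T)+\tfrac12\mathsf E\log\big(2\pi e\,d_i(K_i)\big).$$
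Apply Jensen's inequality to each term of (13), and then use this bound and (12). For fixed $\eta$, the result is
$$\sigma^2\delta\ge(1-o(1))\,e^{\mathsf E\log w_\eta(K_1)}\sum_ie^{-2r_i}. \tag{14}$$

*Step 4: shrinking the cells.* We have $\xi_\eta\le v(S)^2$, and $\xi_\eta\to v(S)^2$ as $\eta\to0$. Hence $\mathsf E[\xi_\eta|Y_1]\to\mathsf E[v(S)^2|Y_1]$. By Lemma 1, $|\log\xi_\eta|\le\Xi$ for an integrable $\Xi$ that does not depend on $\eta$. So $\log\mathsf E[\xi_\eta|Y_1]\ge-\mathsf E[\Xi|Y_1]$. Jensen's inequality and Fatou's lemma now give
$$\liminf_{\eta\to0}\mathsf E\log w_\eta(K_1)\ge\liminf_{\eta\to0}\mathsf E\log\mathsf E[\xi_\eta|Y_1]\ge\log\Gamma .$$
Letting first $\delta\to0$ and then $\eta\to0$ in (14) completes the proof. ∎

For achievability, we let the noise level of the test channel depend on the observations.

**Lemma 8.** *Let $\lambda_i=\lambda_i(\mathbf Y)$ be fixed functions, bounded away from $0$ and $\infty$, with $\mathsf E\log\lambda_i=0$. Let $U_i=Y_i+\sqrt{d_i\lambda_i}\,Z_i$ and $\bar U=M^{-1}\sum_iU_i$. As $d=\max_id_i\to0$,*
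$$\mathsf E(V-g(\bar U))^2=\frac1{\sigma^4}\sum_id_i\,\mathsf E[\lambda_iv(S)^2]+o(d), \tag{15}$$
$$h(U_i|X)-h(U_i|\mathbf Y)\le\frac12\log\frac{\sigma^2}{d_i}+o(1). \tag{16}$$

*Proof.* We have $|\bar U-S|\le\ell:=C\sqrt d\max_i|Z_i|$. By the mean value theorem, $g(\bar U)-V=(\bar U-S)\,v(S+z)/\tau$ for some $|z|\le\ell$. Replacing $v(S+z)$ by $v(S)$ gives the main term of (15), with error at most
$$Cd\;\mathsf E\Big[\max_iZ_i^2\ \sup_{|z|\le\ell}\big|v(S+z)^2-v(S)^2\big|\Big].$$
The integrand decreases to $0$ with $d$. It is integrable for small $d$ by (4), because $\ell$ is independent of $S$. This proves (15).

For (16), note that $h(U_i|X)\le\frac12\log\big(2\pi e(\sigma^2+Cd)\big)$ and $h(U_i|\mathbf Y)=\frac12\log(2\pi e\,d_i)$. ∎

*Proof of Theorem 6.* Lemma 7 holds along every sequence, so its error terms are uniform over codes. Inserting it into (9) and using $I(X;S)=I(X;\mathbf Y)$ gives the outer inclusion.

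For the inner inclusion, let $w(y)=\mathsf E[v(S)^2|Y_1=y]$. Clip $1/w$ to an interval $[1/k,k]$, and rescale the result to a function $\lambda$ with $\mathsf E\log\lambda(Y_1)=0$. By dominated convergence, $\mathsf E[\lambda(Y_1)v(S)^2]\to\Gamma$ as $k\to\infty$. Fix $k$ so that this expectation is less than $e^\epsilon\Gamma$.

Given $r_i$ as in (11), apply Lemma 8 with $\lambda_i=\lambda(Y_i)$ and $d_i=\sigma^2e^{-2r_i-\epsilon}$. Then $d=O(\delta)$ uniformly over the admissible $r_i$. For small $\delta$, (1) and (15) give $\mathsf{mmse}(X|\mathbf U)<D_0+\delta$. By (16),
$$I(Y_i;U_i|X)\le r_i+\epsilon/2+o(1).$$
Finally, $I(X;\mathbf U)\le I(X;\mathbf Y)$, and $I(X;U_{A^c})\ge I(X;Y_{A^c})-o(1)$ by lower semicontinuity. The inclusion follows from (6) and Lemma 3. ∎

### C. Asymptotic Analysis of the Rate Loss

#### 1) Fixed $M$, distortion tending to $D_0$

**Theorem 9.** *Fix the source, $\sigma^2$ and $M$. As $\delta=D-D_0\downarrow0$,*
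$$R^{\rm CEO}(D)=I(X;S)+\frac M2\log\frac{\Gamma}{\tau\delta}+o(1). \tag{17}$$
*The same formula holds for $R^{\rm F}$ with $\Gamma_{\rm F}$ in place of $\Gamma$, and for $R^{\rm G}$ with $\Gamma_{\rm G}$. Moreover,*
$$L(D)=\frac{M-1}2\log\frac{\Gamma_{\rm F}}{\tau\delta}+\frac M2\log\frac{\Gamma}{\Gamma_{\rm F}}+o(1), \tag{18}$$
$$L^{\rm F}(D)=\frac{M-1}2\log\frac{\Gamma_{\rm F}}{\tau\delta}+o(1). \tag{19}$$

*Proof.* By the AM–GM inequality, (11) forces $\sum_ir_i\ge Mr$, where $r=\frac12\log\frac\Gamma{\tau\delta}$. The vector $R_i=r+I(X;Y_i|Y_1,\dots,Y_{i-1})$ lies in $\mathcal R^*(\delta)$, because $I(X;Y_i|Y_B)$ decreases as $B$ grows. So Theorem 6 gives (17).

Applying (17) to one agent with noise variance $\tau$ gives
$$R^{\rm R}(D)=I(X;S)+\frac12\log\frac{\Gamma_{\rm F}}{\tau\delta}+o(1),$$
and (18) follows. The formula for $R^{\rm G}$ follows from (7), the strict monotonicity of $\mu$, the identity $\mu'(1/\tau)=-\Gamma_{\rm G}$, and AM–GM.

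With feedback, the converse is Theorem 5. For achievability, fix $\epsilon>0$. Clip the continuous function $v(S)^{-2}$ of $\mathbf Y$, approximate it by a step function on a finite product partition, and rescale. This yields finite interval quantizations $K_i$ of $Y_i$ and a function $\lambda(\mathbf K)>0$ with
$$\mathsf E\log\lambda=0,\qquad\mathsf E[\lambda\,v(S)^2]<e^\epsilon\Gamma_{\rm F}.$$

In a first round, the agents announce the $K_i^n$ in turn, at total rate $H(\mathbf K)$. In a second round, they group the positions by the value $\mathbf k$ of $\mathbf K$. On each group they use Lemma 3 for the conditional law given $\mathbf K=\mathbf k$, with
$$U_i=Y_i+\sqrt{d\lambda(\mathbf k)}\,Z_i,\qquad d=\frac{\sigma^2\tau\delta}{e^{\epsilon}\Gamma_{\rm F}}.$$
The code lengths are set slightly below the expected group sizes. Surplus positions and atypical blocks are reproduced by $0$. This adds arbitrarily little distortion, since $\mathsf E[X^2|\mathbf K]$ is bounded.

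By (15), the distortion is below $D_0+\delta$ for small $\delta$. The total rate is
$$H(\mathbf K)+I(\mathbf Y;\mathbf U|\mathbf K)=I(\mathbf Y;\mathbf U)+H(\mathbf K|\mathbf U).$$
The last term vanishes with $\delta$ by Fano's inequality. By (16),
$$I(\mathbf Y;\mathbf U)\le I(X;S)+\sum_i\big[h(U_i|X)-h(U_i|\mathbf Y)\big]\le I(X;S)+\frac M2\log\frac{e^\epsilon\Gamma_{\rm F}}{\tau\delta}+o(1).$$
Letting $\epsilon\to0$ proves the formula for $R^{\rm F}$, and with it (19). ∎

Proposition 2 now gives two characterizations of the Gaussian source.

**Corollary 10.** *Let $M\ge2$. As $D\downarrow D_0$,*
$$R^{\rm G}-R^{\rm CEO}\to\frac M2\log\frac{\Gamma_{\rm G}}\Gamma,\qquad R^{\rm CEO}-R^{\rm F}\to\frac M2\log\frac\Gamma{\Gamma_{\rm F}}.$$
*Both limits are zero if $X$ is Gaussian, and both are positive otherwise.*

#### 2) $D=\alpha D_0$, large $M$

For a Gaussian source, (5) gives $L(\alpha D_0)\sim\frac M2\log\frac\alpha{\alpha-1}$. Linear growth is also found for smooth densities in [4], [6]. Finite alphabets behave differently. In the next theorem and its proof, constants do not depend on $M$.

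**Theorem 11.** *Fix the source, $\sigma^2$ and $\alpha>1$. As $M\to\infty$, $L(\alpha D_0)\le\frac M2\log M+O(M)$. If $X$ takes finitely many values, then*
$$L(\alpha D_0)=\frac M2\log M+O(M),\qquad L^{\rm F}(\alpha D_0)=O(M).$$

*Proof. Upper bound.* Let $v_\gamma$ be the conditional variance of $X$ in noise of variance $1/\gamma$, where $\gamma\ge1$. By (3) and Jensen's inequality,
$$\mu(\gamma)\ge e^{-C_0\gamma}. \tag{20}$$
Since $v_\gamma$ is at most the conditional second moment of the noise, $\mathsf Ee^{\gamma v_\gamma/4}\le\sqrt2$. On the event $v_\gamma>8C_0$, we have $v_\gamma^2\le Ce^{\gamma v_\gamma/8}\le Ce^{\gamma v_\gamma/4}e^{-C_0\gamma}$. Hence
$$-\mu'(\gamma)=\mathsf Ev_\gamma^2\le8C_0\,\mu(\gamma)+Ce^{-C_0\gamma}\le C_1\mu(\gamma).$$
In (7), take $e^{-2r_i}=\sigma^2\log\alpha/(2C_1M)$. For large $M$, the distortion is at most $\sqrt\alpha D_0$ and the sum rate is $\frac M2\log M+O(M)$.

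*Lower bound for finite alphabets.* By (20),
$$R^{\rm R}(\alpha D_0)\le\frac12\log^+\frac{\sigma_X^2}{(\alpha-1)D_0}=O(M),$$
so it suffices to bound $R^{\rm CEO}$. Shift and scale so that $\sigma=1$ and a closest pair of atoms is $\pm b$. Choosing the atom nearest to $S$ shows that
$$D_0\le C\,\mathsf P(|W|\ge b)\le CM^{-1/2}e^{-Mb^2/2}. \tag{21}$$

Apply Lemma 4 to a code with distortion at most $\alpha D_0$. Its sum rate is at least $\sum_ir_i$. Condition on $Q=q$, and put
$$\Lambda=1+\mathsf E[(X-\hat X)^2|Q=q]/D_0,\qquad r_i(q)=I(Y_i;U_i|X,Q=q).$$
The mean of $\Lambda$ over $q$ is at most $1+\alpha$. By Jensen's inequality, it is enough to prove
$$\sum_ir_i(q)\ge\frac M2\log M-M\log\Lambda-CM. \tag{22}$$

*Step 1: the decoder computes a sign.* For real $x$, let $P_x$ be the law under which the $Y_i$ are i.i.d. $\mathcal N(x,1)$ and $U_i$ is drawn from $P_{U_i|Y_i,Q=q}$. Put $\Sigma=\sum_iY_i$ and $\psi=\operatorname{sign}\hat X\in\{\pm1\}$. Since $dP_{\pm b}/dP_0=e^{\pm b\Sigma-Mb^2/2}$,
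$$\Lambda D_0\ge c\big[P_b(\psi=-1)+P_{-b}(\psi=1)\big]=c\,e^{-Mb^2/2}\,\mathsf E_0e^{-b\psi\Sigma}.$$
Together with (21), this gives
$$P_0(\psi\ne\operatorname{sign}\Sigma)\le C\Lambda/\sqrt M. \tag{23}$$

*Step 2: the total quantization error is bounded.* Draw $Y_i'$ from the $P_0$-law of $Y_i$ given $U_i$, using fresh randomness. Under $P_0$, the triples $(Y_i,U_i,Y_i')$ are independent across $i$. Split the agents into two groups whose sizes differ by at most one, and let $B$ be either group. Write $\Sigma_B$, $\Sigma_B'$ and $\Sigma_{B^c}$ for the corresponding partial sums.

Replacing $Y_B$ by $Y_B'$ preserves the joint law with $\mathbf U$. By (23), the signs of $\Sigma_B+\Sigma_{B^c}$ and $\Sigma_B'+\Sigma_{B^c}$ therefore differ with probability at most $C\Lambda/\sqrt M$. The variable $\Sigma_{B^c}$ is independent of $(\Sigma_B,\Sigma_B')$, and its density is at least $c/\sqrt M$ on $[-5\sqrt M,5\sqrt M]$. Hence
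$$\mathsf E_0\big[|\Sigma_B-\Sigma_B'|\,1_G\big]\le C\Lambda,\qquad G=\{|\Sigma_B|,|\Sigma_B'|\le5\sqrt M\}.$$
Chebyshev's inequality gives $P_0(G^c)\le2/25$.

We now use characteristic functions, as in Esseen's proof of the Kolmogorov–Rogozin inequality [18]. For $0\le\omega\le\omega_0=c/\Lambda$, with $c\le1$ small enough,
$$\prod_{i\in B}\mathsf E_0\cos\omega(Y_i-Y_i')=\mathsf E_0\cos\omega(\Sigma_B-\Sigma_B')\ge1-\tfrac4{25}-C\omega\Lambda\ge\tfrac12 .$$
Each factor lies in $[0,1]$, because $Y_i$ and $Y_i'$ are i.i.d. given $U_i$. Thus
$$\sum_{i\in B}\mathsf E_0\big[1-\cos\omega(Y_i-Y_i')\big]\le\log2 .$$
Average over $\omega\in[0,\omega_0]$, use $1-(\sin z)/z\ge c\min(z^2,1)$, and add the bounds for the two groups. With $\rho_i=\min\{(Y_i-Y_i')^2,1\}$ and $\varepsilon_i=\mathsf E_0\rho_i\in(0,1]$, this gives
$$\sum_i\varepsilon_i\le C\Lambda^2. \tag{24}$$

*Step 3: from errors to rates.* Under $P_x$, generate $Y_i'$ from $U_i$ by the same kernel as in Step 2. Then $h_x(Y_i|U_i)\le-\mathsf E_x\log f(Y_i|Y_i')$ for any conditional density $f$. Choose
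$$f(y|y')=\frac{\sqrt{\varepsilon_i}}{2\pi(\varepsilon_i+(y-y')^2)}+\frac{\phi_1(y)}2 .$$
Keeping the first term when $|y-y'|\le1$ and the second otherwise, we get
$$-\log f(Y_i|Y_i')\le\log2\pi+\tfrac12Y_i^2+\tfrac12\log\varepsilon_i+\log(1+\rho_i/\varepsilon_i).$$
The relative entropy between the laws of $(Y_i,Y_i')$ under $P_x$ and $P_0$ is $x^2/2$. The Donsker–Varadhan inequality therefore gives $\mathsf E_x\log(1+\rho_i/\varepsilon_i)\le x^2/2+\log2$. Averaging over the source yields $r_i(q)\ge\frac12\log(1/\varepsilon_i)-C$. Now (24) and AM–GM give (22).

*Feedback for finite alphabets.* Keep the same normalization. Testing $b$ against $-b$ shows that $D_0\ge c\,\mathsf P(W>b)$. Each agent first sends $Y_i$ rounded to the nearest multiple of $b/4$, at a total average cost of $O(M)$. The average of the rounded values is within $b/8$ of $S$.

If this average is within $b/2$ of an atom, the decoder outputs that atom. An error requires $|W|\ge11b/8$, so this case contributes $o(D_0)$ to the distortion.

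Otherwise $|W|\ge3b/8$, which has probability at most $2e^{-cM}$. The agents then refine their values to accuracy $e^{-C_2M}$ using $O(M^2)$ nats, and the decoder applies $g$ to the refined average. Since $X$ is bounded, $g'\le CM$. By (20), this case contributes at most $(1+o(1))D_0$ if $C_2$ is large.

The average total length is $O(M)$. Coding over long blocks converts it to a fixed rate, with a failure probability and an added distortion that tend to zero. ∎

#### 3) Fixed $D$, large $M$

**Corollary 12.** *If $X$ has an absolutely continuous density with $J(X)<\infty$, then for each $D>0$,*
$$\liminf_{M\to\infty}L^{\rm F}(D)\ge\frac{\sigma^2}2\Big(\frac1D-J(X)\Big). \tag{25}$$

*Proof.* By [6, Thm. 1] and de Bruijn's identity, $\sqrt{\Gamma_{\rm F}}\ge\tau N(X)/N(S)\ge\tau e^{-\tau J(X)}$. Also $D_0=\tau-\tau^2J(S)$, and $J(S)\to J(X)$. The logarithm in (10) is therefore at least $\tau(1/D-J(X))+o(\tau)$. ∎

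### D. Comparison and an Example

For a non-Gaussian source with finite differential entropy,
$$\frac{\tau N(X)}{N(S)}<D_0<\frac{\tau\sigma_X^2}{\sigma_X^2+\tau}.$$
The sum-rate lower bound of [4, Cor. 2] has its pole at the left endpoint, so it stays bounded as $D\downarrow D_0$. The accompanying upper bound, and the rate-loss bounds of [6], apply only above the right endpoint. These bounds thus leave open whether $L$ diverges at $D_0$. Theorem 9 gives both the rate of divergence and the constant term.

For fixed $D$ and large $M$, the lower bound in [6], derived from [4], is the right side of (25) minus $\frac12\log(\sigma_X^2/N(X))$. Corollary 12 removes this term and allows feedback.

As an example, let $X=\pm a$ with equal probability, so that $v(s)=a^2/\cosh^2(as/\tau)$. As $M\to\infty$,
$$\log\Gamma_{\rm F}=-\frac{4a^2}\tau+O(1),\qquad\log\Gamma=-\frac{a^2}{2\tau}+O(\log M).$$
The first estimate follows from $\log\cosh z=|z|+O(1)$. For the second, the upper bound is $\Gamma\le\Gamma_{\rm G}\le a^2D_0\le Ce^{-a^2/2\tau}$. The lower bound follows from
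$$\mathsf E[v(S)^2|Y_1=y]\ge c\,\mathsf P(|S|\le\tau\,|\,Y_1=y)\ge\sqrt\tau\,e^{-a^2/2\tau}\,e^{-C(1+y^2)}.$$
The limiting feedback gain in Corollary 10 is therefore
$$\frac{7a^2}{4\sigma^2}M^2+O(M\log M).$$
Precision matters mainly when $S$ is near the decision threshold. An isolated agent has little evidence of this event, whereas feedback reveals it.

## IV. Conclusion and Outlook

For any non-constant source of finite variance and any fixed number of agents, we found the rate region of the AWGN CEO problem up to a gap that vanishes at the MMSE. The rate loss (18) has two parts. The first diverges and persists under feedback. The second is a constant that feedback removes, and for $M\ge2$ it is zero only for Gaussian sources.

Our proof of Theorem 6 gives no rate of convergence, and we do not claim that its error is uniform in $M$. A quantitative version might connect Theorems 9 and 11 and identify the linear term in the latter. For non-Gaussian noise, the conditional mean need not be a sufficient statistic, so the first claim of Lemma 7 would require a different argument.

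## Appendix

*Proof of Lemma 1.* Let $X'$ be an independent copy of $X$. Then
$$v(s)=\frac{\mathsf E[(X-X')^2\phi_\tau(s-X)\phi_\tau(s-X')]}{2p_S(s)^2}.$$
Choose $x_0$ so that $c=\frac12\mathsf E[(X-X')^2;\,|X|,|X'|\le x_0]>0$. Since $p_S\le\phi_\tau(0)$, (3) follows.

Similarly, $p_S(s)\ge e^{-C(1+s^2)}$. By Jensen's inequality,
$$\exp\frac{\mathsf E[W^2|S=s]}{2\tau}\le\mathsf E\big[e^{W^2/2\tau}\,\big|\,S=s\big]=\frac{\phi_\tau(0)}{p_S(s)}.$$
Thus $v(s)+(g(s)-s)^2\le C(1+s^2)$. Together with (3), this gives the bounds on $|g|$ and $|\log v|$.

The posterior at $s+z$ is the posterior at $s$ tilted by $e^{z(x-s)/\tau}$. For $|z|\le\ell$, it follows that
$$v(s+z)\le\frac{\mathsf E[W^2e^{-zW/\tau}|S=s]}{\mathsf E[e^{-zW/\tau}|S=s]}\le\Big(\mathsf E\big[(1+W^2)e^{\ell|W|/\tau}\,\big|\,S=s\big]\Big)^2 .$$
The left side of (4) is therefore at most $\mathsf E[(1+W^2)^4e^{4\ell|W|/\tau}]\le Ce^{C\ell^2}$. ∎

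*Proof of Lemma 3.* The rate constraints are differences of the quantities $I(\mathbf Y;U_B)$. First quantize each $U_i$ along refining finite partitions that generate the Borel sets. These mutual informations converge, and so does $\mathsf{mmse}(X|\mathbf U)$. Fix a fine quantization and its decoder, which takes finitely many values.

Next replace $P_{U_i|Y_i}(u|Y_i)$ by its conditional expectation given a finite quantization $[Y_i]$. As this quantization is refined, the kernels converge almost surely and boundedly. Hence the distortion and all the entropies $H(U_B)$ and $H(U_B|\mathbf Y)$ converge. The finite-alphabet Berger–Tung theorem now applies to the $[Y_i]$, with distortion measure $\mathsf E[(X-\hat x)^2\,|\,[Y_1],\dots,[Y_M]]$.

The vector $R_i=I(\mathbf Y;U_i|U_1,\dots,U_{i-1})$ satisfies the constraints and has sum $I(\mathbf Y;\mathbf U)$. ∎
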